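# MONOTONE LOWER LEVELS FOR WHICH BILEVEL VECTOR EQUILIBRIUM PROBLEMS ARE ALWAYS SOLVABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower level of a bilevel vector equilibrium problem is called admissible if the problem has a solution on every weakly compact convex feasible set, for every upper level satisfying the hypotheses of Fan's inequality. For closed cones with a strictly positive functional, we characterize admissibility among cone-monotone, cone-convex bifunctions on an open convex set, under standard continuity assumptions. The criterion covers strong and weak solutions, and it can be tested on triangles. Two classifications follow for strong solutions. A monotone hemicontinuous vector variational inequality is admissible if and only if it is pseudomonotone or every point solves it. A continuous cone-convex objective, defined on the whole space and valued in a finite-dimensional space, is admissible if and only if its values form a chain or an antichain, or it depends on a single linear functional.

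**Keywords.** Bilevel vector equilibrium problem; Pseudomonotone operator; Vector variational inequality; Convexity of the efficient set.

## 1. INTRODUCTION

Given a bifunction $f:K\times K\to\mathbb R$, the *equilibrium problem* asks for $\bar x\in K$ with $f(\bar x,y)\ge0$ for all $y\in K$. Its basic existence theorem is Fan's minimax inequality [1], and many particular cases are described in [2]. For a bifunction $\psi$ with values in a space ordered by a cone $C$, one considers instead the solution set

$$S(K)=\{x\in K\mid \psi(x,y)\notin -P\ \text{ for all } y\in K\}.$$

Here $P=C\setminus\{0\}$ in the *strong case* and $P=\operatorname{int}C$ in the *weak case* (see [3, 4]).

In a bilevel problem, one equilibrium problem is posed on the solution set of another. The scalar model was studied by Moudafi [5], the weak vector model by Chadli, Ansari and Al-Homidan [6], and the strong one by Capătă [7]. Both vector models have the form

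$$(BVEP)\qquad\text{find }\bar x\in S(K)\text{ such that }\Phi(\bar x,y)\notin -P\ \text{ for all }y\in S(K).$$

The papers [6, 7] give sufficient conditions for existence. In every existence theorem of [7], the lower level satisfies

$$\psi(x,y)\notin -C\setminus\{0\}\ \Longrightarrow\ \psi(y,x)\in -C. \tag{1.1}$$

For variational inequalities, this is the pseudomonotonicity used by Fang and Huang [8]. It is a severe restriction, and one may suspect that it comes from the method of proof. We therefore ask: *exactly which lower levels make (BVEP) solvable for every feasible set and every upper level?*

We answer this question for monotone lower levels, under the assumptions of Section 2. The problem must be scalar at every point that is not already an unconstrained solution, and the unconstrained solutions must form a closed set. For general bifunctions, this is strictly weaker than (1.1). For variational inequalities in the strong case, however, (1.1) turns out to be necessary, unless the lower level excludes no point at all. Our necessity statements concern all feasible sets simultaneously. On one particular set, (BVEP) may be solvable without them.

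Besides [7], the closest earlier work is that of John [9], who characterized pseudomonotone maps through the solution sets of their scalar variational inequalities. Our classifications also resemble Schmeidler's theorem [10], in which topological assumptions force a nontrivial preorder to be complete. Here the cause is convexity of solution sets, and in vector optimization a third, one-dimensional class appears. Topological properties of vector solution sets have been studied extensively (see, e.g., [11, 12]). We know of no earlier description of the problems whose solution sets are closed and convex on all feasible sets.

Section 2 collects the assumptions and tools, and Section 3 proves the general criterion. Section 4 treats vector variational inequalities, including approximate solvability and optimization over their solution sets. Section 5 classifies the admissible convex vector optimization problems.

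## 2. PRELIMINARIES

Let $X$ and $Y$ be real Hausdorff locally convex spaces, and let $\Omega\subseteq X$ be nonempty, open and convex. Let $C\ne\{0\}$ be a closed convex cone in $Y$, with order $\le_C$ and dual cone $C^*$. As in [7], we assume that

$$C^\sharp=\{c^*\in Y^*\mid c^*(c)>0\text{ for all }c\in C\setminus\{0\}\}\neq\emptyset .$$

Then $C$ is pointed. Since $C^*+C^\sharp\subseteq C^\sharp$, separation gives

$$y\in C\iff c^*(y)\ge0\ \text{ for all }c^*\in C^\sharp. \tag{2.1}$$

In the weak case we also assume $\operatorname{int}C\ne\emptyset$. In both cases, $P$ is invariant under positive scaling, $P+C\subseteq P$, and every $c^*\in C^\sharp$ is positive on $P$.

A map $F$ is *$C$-convex* if $F(tx+(1-t)y)\le_C tF(x)+(1-t)F(y)$ for $t\in[0,1]$. It is *$C$-upper semicontinuous* if, for every point $x$ and neighbourhood $V$ of $F(x)$, it maps some neighbourhood of $x$ into $V-C$. In that case $c^*\circ F$ is upper semicontinuous for all $c^*\in C^*$. It is *$C$-lower semicontinuous* if $-F$ is $C$-upper semicontinuous.

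Throughout, $\psi:\Omega\times\Omega\to Y$ satisfies the following for all $x,y\in\Omega$ and $c^*\in C^*$:

- **(A1)** $\psi(x,x)=0$ and $\psi(x,y)+\psi(y,x)\in-C$;
- **(A2)** $\psi(x,\cdot)$ is $C$-convex and $c^*(\psi(x,\cdot))$ is continuous;
- **(A3)** $t\in[0,1]\mapsto c^*(\psi(x+t(y-x),y))$ is upper semicontinuous at $0$.

When $X$ is a Banach space, the continuity in (A2) follows from $C$-convexity and $C$-lower semicontinuity.

A *feasible set* is a nonempty weakly compact convex subset of $\Omega$. A *triangle* is the convex hull of one, two or three points of $\Omega$.

**Definition 2.1.** The bifunction $\psi$ is *admissible* if (BVEP) has a solution for every feasible set $K$ and every $\Phi:K\times K\to Y$ such that:

(i) $\Phi$ is $C$-upper semicontinuous in its first argument for the weak topology of $X$;

(ii) $\Phi$ is $C$-convex in its second argument, and $\Phi(x,x)\in C$ for all $x\in K$.

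For $c^*\in C^\sharp$ and a convex set $K\subseteq\Omega$, we write

$$f=c^*\circ\psi,\qquad d(x;v)=\lim_{t\downarrow0}\frac{f(x,x+tv)}t,\qquad S_f(K)=\{x\in K\mid f(x,y)\ge0\ \ \forall y\in K\}.$$

By (A2), $d(x;\cdot)$ is continuous and sublinear, and $d(x;y-x)\le f(x,y)$. A point $x\in K$ belongs to $S_f(K)$ exactly when $d(x;\cdot)\ge0$ on $K-x$. Moreover, $S_f(K)\subseteq S(K)$.

**Lemma 2.1** ([1]). *Let $M$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $g:M\times M\to\mathbb R$ be upper semicontinuous in its first argument, convex in its second, and nonnegative on the diagonal. Then $g(\bar x,\cdot)\ge0$ for some $\bar x\in M$.*

The next lemma is Minty's lemma together with the existence theorem for monotone scalar problems.

**Lemma 2.2** ([2]). *For every feasible set $K$, the set $S_f(K)$ is nonempty and equals $\{x\in K\mid f(y,x)\le0\text{ for all }y\in K\}$.*

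Finally, we introduce the improving directions and the set of unconstrained solutions:

$$D(x)=\{v\in X\mid \psi(x,x+tv)\in-P\text{ for some }t>0\text{ with }x+tv\in\Omega\},$$

$$Z=S(\Omega)=\{x\in\Omega\mid D(x)=\emptyset\}.$$

**Lemma 2.3.** *Let $x\in\Omega$.*

(i) *$D(x)$ is closed under sums and positive multiples, and $d(x;\cdot)<0$ on $D(x)$. If $K\subseteq\Omega$ is convex and $x\in K$, then $x\in S(K)$ if and only if $(K-x)\cap D(x)=\emptyset$.*

(ii) *If $s>0$, $x+sv\in\Omega$ and $v\in D(x+sv)$, then $v\in D(x)$.*

*Proof.* (i) If $\psi(x,x+tv)\in-P$ and $0<s\le t$, then $\psi(x,x+sv)\le_C\frac st\psi(x,x+tv)$, so $\psi(x,x+sv)\in-P$. The assertions follow from this and $C$-convexity.

(ii) Put $w=x+sv$, and take $w'=w+tv$ with $t>0$ and $\psi(w,w')\in-P$. For some $\lambda\in(0,1)$,

$$0=\psi(w,w)\le_C\lambda\psi(w,x)+(1-\lambda)\psi(w,w').$$

Hence $\psi(w,x)\in P$, and (A1) gives $\psi(x,w)\in-P$. $\square$

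## 3. MAIN RESULTS

Fix $e\in P$. For each triangle, fix an inner product $(\cdot\mid\cdot)$ on its linear span.

**Theorem 3.1.** *Assume (A1)–(A3), and let $c^*\in C^\sharp$. In both the strong and the weak case, the following are equivalent:*

(a) *$\psi$ is admissible.*

(b) *(BVEP) has a solution whenever $K$ is a triangle, $p\in K$ and $\Phi(x,y)=(x-p\mid y-x)\,e$.*

(c) *$S(K)$ is closed and convex for every triangle $K$.*

(d) *$Z$ is closed in $\Omega$, and $D(x)=\{v\in X\mid d(x;v)<0\}$ for all $x\in\Omega\setminus Z$.*

*If they hold, then for every convex set $K\subseteq\Omega$,*

$$S(K)=(K\cap Z)\cup S_f(K)=\{x\in K\mid d(y;x-y)\le0\ \text{ for all }y\in K\setminus Z\}. \tag{3.1}$$

Since (a) does not involve $c^*$, condition (d) holds either for all $c^*\in C^\sharp$ or for none.

*Proof.* Let (d′) denote (d) with the closedness of $Z$ replaced by the following weaker property: if $x\in\Omega\setminus Z$ and $u\in X$, then $x+tu\notin Z$ for all small $t>0$.

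**Step 1.** We prove (a) ⇒ (b) ⇒ (c). The first implication is clear. Assume (b), let $K$ be a triangle, and take $p\in\operatorname{cl}\operatorname{co}S(K)$. A solution $\bar x$ satisfies $(\bar x-p\mid y-\bar x)\ge0$ for all $y\in S(K)$, hence also for $y=p$. Therefore $p=\bar x\in S(K)$.

**Step 2.** We prove (c) ⇒ (d′). Let $x\in\Omega\setminus Z$, $v\in D(x)$ and $u\in X$, and put $V=\operatorname{span}\{u,v\}$. Choose a triangle $\Delta\subseteq x+V$ which is a neighbourhood of $x$ in $x+V$. Then $x\notin S(\Delta)$. Since $S(\Delta)$ is closed, $x$ has a convex neighbourhood $U\subseteq\Delta$ in $x+V$ such that

$$D(y)\cap V\ne\emptyset\quad\text{for all }y\in U. \tag{3.2}$$

In particular, $x+tu\notin Z$ for small $t>0$.

Suppose now that $d(x;u)<0$ but $u\notin D(x)$. By sublinearity, $d(x;-u)>0$, so the line $\mathbb Ru$ misses $D(x)$. Thus $u$ and $v$ are linearly independent. The half-plane

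$$H=\{\alpha u-\beta v\mid\alpha\in\mathbb R,\ \beta\ge0\}$$

also misses $D(x)$, because $\alpha u-\beta v\in D(x)$ would imply $\alpha u\in D(x)$.

By continuity of $d(x;\cdot)$, we can choose $w=\alpha u-\beta v$ with $\alpha,\beta>0$, $d(x;w)<0$ and $x+w\in U$. For small $\varepsilon>0$, consider

$$\Delta_\varepsilon=\operatorname{co}\{x-\varepsilon u,\ x+\varepsilon u,\ x+w\}\subseteq U\cap(x+H).$$

Then $x\in S(\Delta_\varepsilon)$, whereas by (3.2) no relative interior point of $\Delta_\varepsilon$ belongs to $S(\Delta_\varepsilon)$. The point $x$ is the midpoint of a side, and $S(\Delta_\varepsilon)$ is convex. Consequently,

$$S(\Delta_\varepsilon)\subseteq[x-\varepsilon u,\ x+\varepsilon u].$$

By Lemma 2.2, there exists $x_\varepsilon\in S_f(\Delta_\varepsilon)\subseteq S(\Delta_\varepsilon)$, and $f(y,x_\varepsilon)\le0$ for all $y\in[x,x+w]$. As $\varepsilon\downarrow0$, we have $x_\varepsilon\to x$, so $f(y,x)\le0$ for these $y$. Lemma 2.2 now gives $x\in S_f([x,x+w])$, which contradicts $d(x;w)<0$. Together with Lemma 2.3 (i), this proves (d′).

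**Step 3.** We show that (d′) implies (3.1) and (d). The first equality in (3.1) follows from Lemma 2.3 (i). Denote the last set in (3.1) by $M(K)$.

Let $x\in K\setminus M(K)$, and take $y\in K\setminus Z$ with $d(y;x-y)>0$. By (d′), the open segment $(x,y)$ contains a point $w\notin Z$. We have $f(y,w)\ge d(y;w-y)>0$, so monotonicity gives

$$d(w;y-w)\le f(w,y)<0.$$

Hence $y-x\in D(w)$. By Lemma 2.3 (ii), $y-x\in D(x)$, and so $x\notin S(K)$.

Conversely, let $x\in M(K)$, and suppose that $\psi(x,y)\in-P$ for some $y\in K$. Then $x\notin Z$, so $x_t=x+t(y-x)\notin Z$ for small $t>0$. Thus $d(x_t;x-x_t)\le0$, and sublinearity yields

$$f(x_t,y)\ge d(x_t;y-x_t)\ge0.$$

By (A3), $f(x,y)\ge0$, a contradiction.

This proves (3.1). The set $M(K)$ is convex and closed in $K$, because each $d(y;\cdot)$ is continuous and sublinear. Taking $K=\Omega$ shows that $Z$ is closed in $\Omega$.

**Step 4.** We prove (d) ⇒ (a). Let $K$ be a feasible set. By Step 3 and Lemma 2.2, $S(K)$ is nonempty, convex and closed, hence weakly compact. Apply Lemma 2.1 to $c^*\circ\Phi$ on $S(K)$. It gives $\bar x\in S(K)$ with $c^*(\Phi(\bar x,y))\ge0$ for all $y\in S(K)$. This point solves (BVEP). $\square$

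**Remark 3.1.** In the strong case, (1.1) and Lemma 2.2 give $S(K)=S_f(K)$ for every feasible set $K$, so (c) holds. In our setting, Theorem 3.1 therefore contains [7, Theorem 3.2], without its essential quasimonotonicity hypothesis.

Condition (d) allows the criteria to conflict inside $Z$, as the next example shows.

**Example 3.1.** Consider the strong case with $\Omega=X=Y=\mathbb R^2$ and $C=\mathbb R^2_+$. Write $t^\pm=\max\{\pm t,0\}$, and define $\psi=(\chi+\omega,\ \chi-\omega)$, where

$$\omega(x,y)=x_1^+y_2^+-x_2^+y_1^+,$$

$$\chi(x,y)=x_2^+(y_1^--x_1^-)+x_1^+(y_2^--x_2^-)-(x_1^-+x_2^-)(y_1+y_2-x_1-x_2).$$

This bifunction is continuous and vanishes on the diagonal. Its components are convex in $y$, since both functions $t^-\pm t^+$ are convex. The function $\omega$ is antisymmetric. With $a_i=x_i^+-y_i^+$ and $b_i=x_i^--y_i^-$, we have $a_ib_i\le0$ and

$$\chi(x,y)+\chi(y,x)=a_1b_1+a_2b_2-(b_1+b_2)^2\le0.$$

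Thus (A1)–(A3) hold.

If $x\in\mathbb R_+^2$, then $\chi(x,\cdot)\ge0$, so $x\in Z$. If $x\notin\mathbb R^2_+$, then $\psi(x,y)=\chi(x,y)(1,1)$ for $y$ near $x$, and $(1,1)\in D(x)$. Hence $Z=\mathbb R^2_+$ and (d) holds, so $\psi$ is admissible. Yet (1.1) fails: for $x=(1,0)$ and $y=(0,1)$, we have $\psi(x,y)=(1,-1)=-\psi(y,x)$.

## 4. VECTOR VARIATIONAL INEQUALITIES AT THE LOWER LEVEL

Let $T:\Omega\to\mathcal L(X,Y)$ and $\psi(x,y)=\langle T(x),y-x\rangle$. We call $T$ admissible when $\psi$ is.

**Definition 4.1.** The operator $T$ is said to be:

(i) *$C$-monotone* if $\langle T(y)-T(x),y-x\rangle\in C$ for all $x,y$, and *strictly $C$-monotone* if this vector lies in $\operatorname{int}C$ whenever $x\ne y$;

(ii) *hemicontinuous* if $t\mapsto c^*(\langle T(x+tv),v\rangle)$ is continuous for all $x$, $v$ and $c^*\in C^*$;

(iii) *continuous* if $x\mapsto\langle T(x),v\rangle$ is continuous for every $v$;

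(iv) *pseudomonotone* if $\langle T(x),y-x\rangle\notin-C\setminus\{0\}$ implies $\langle T(y),y-x\rangle\in C$;

(v) *trivial* if $Z=\Omega$ in the strong case, so that $S(K)=K$ for every $K$.

If $T$ is $C$-monotone and hemicontinuous, then (A1)–(A3) hold. Moreover, each function $g(t)=\langle T(x+tv),v\rangle$ is increasing for $\le_C$, and $g^{-1}(C)$ and $g^{-1}(-C)$ are closed in its domain.

**Theorem 4.1.** *Let $T$ be $C$-monotone and hemicontinuous. In the strong case, $T$ is admissible if and only if it is pseudomonotone or trivial. Furthermore, $T$ is pseudomonotone if and only if*

$$\langle T(x),v\rangle\in C\cup(-C)\quad\text{for all }x\in\Omega,\ v\in X, \tag{4.1}$$

*and then every $T(x)$ has rank at most one.*

*Proof.* Suppose that $T$ is pseudomonotone and $\langle T(x),v\rangle\notin-C$. Then $\langle T(x+tv),v\rangle\in C$ for small $t>0$, hence $\langle T(x),v\rangle\in C$. Thus (4.1) holds. Conversely, (4.1) and monotonicity imply pseudomonotonicity. Under (4.1), any $c^*\in C^\sharp$ is injective on the range of $T(x)$, which proves the assertion on the rank.

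Pseudomonotone operators are admissible by Remark 3.1, and trivial ones by Theorem 3.1 (c).

Now let $T$ be admissible and not trivial. If $x\in\Omega\setminus Z$, then the functional $c^*\circ T(x)$ is nonzero. By (d), $\langle T(x),v\rangle\in C\cup(-C)$ whenever $v$ lies outside its kernel. Such vectors are dense, so (4.1) holds at $x$.

It remains to show that $T(z)=0$ for $z\in Z$. Take $x\in\Omega\setminus Z$, and put

$$v=x-z,\qquad g(t)=\langle T(z+tv),v\rangle,\qquad t_0=\max\{t\in[0,1]\mid z+tv\in Z\}<1.$$

We have $g(t)\in C\cup(-C)$ for $t\in(t_0,1]$, hence also for $t=t_0$. Since $z+t_0v\in Z$, this forces $g(t_0)=0$. Monotonicity gives $g(0)\in-C$, and $z\in Z$ forces $g(0)=0$. So $T(z)$ vanishes on the nonempty open set $(\Omega\setminus Z)-z$, and therefore $T(z)=0$. $\square$

One might expect an operator close to rank one to give a nearly solvable bilevel problem. The next result shows that this is false in dimension at least three.

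**Theorem 4.2.** *Let $X$ be a Hilbert space with $\dim X\ge3$, let $\operatorname{int}C\neq\emptyset$, and let $T$ be $C$-monotone and continuous. Exactly one of the following holds:*

(a) *$T(x)$ has rank one whenever its range meets $\operatorname{int}C$, and $T$ is admissible in the weak case.*

(b) *There are an equilateral triangle $K\subseteq\Omega$ with side $r>0$ and a point $p\in K$ such that, in both the strong and the weak case,*

$$\inf_{y\in S(K)}(x-p\mid y-x)\le-\tfrac{23}{64}\,r^2\quad\text{for all }x\in S(K).$$

The constant does not depend on $T$. For comparison, $|(x-p\mid y-x)|\le r^2$ for arbitrary $x,y\in K$.

*Proof.* Clearly (b) excludes admissibility. In the weak case, $\Omega\setminus Z$ is the open set of points $x$ where the range of $T(x)$ meets $\operatorname{int}C$. If the rank is one at all these points, then Theorem 3.1 (d) holds, and we obtain (a).

Otherwise, some $A=T(p)$ has rank at least two, and $Av_0\in-\operatorname{int}C$ for some $v_0$. Choose a three-dimensional subspace $V\ni v_0$ on which $A$ has rank at least two. We claim that there are orthonormal $v,w\in V$ with

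$$Av\in-C,\qquad A(\lambda v\pm w)\notin-C\quad\text{for all }\lambda\in\mathbb R. \tag{4.2}$$

If $A|_V$ is not injective, take a unit vector $v$ in its kernel. The punctured plane $A(V)\setminus\{0\}$ is connected, so it is not covered by the disjoint relatively closed sets $C\setminus\{0\}$ and $-C\setminus\{0\}$. Hence there is a unit vector $w\in V$ with $w\perp v$ and $Aw\notin C\cup(-C)$.

If $A|_V$ is injective, then $\{u\in V\mid Au\in-C\}$ is a nonzero closed pointed convex cone. A compact base of it has an exposed point, so some plane in $V$ meets the cone in exactly one ray $\mathbb R_+v$. Take $w\perp v$ in that plane, and normalize. This proves (4.2).

Now replace $v$ by the normalization of $v+\varepsilon v_0$, and $w$ by a nearby unit vector of $V$ orthogonal to it. If $\varepsilon>0$ is small, continuity and compactness give, for all $x$ near $p$,

$$\langle T(x),v\rangle\in-\operatorname{int}C,\qquad\langle T(x),\lambda v\pm w\rangle\notin-C\quad(0\le\lambda\le\sqrt3). \tag{4.3}$$

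For small $r>0$, let $K$ have the vertices $a_\pm=p\pm\frac r2w$ and $q=p+\frac{\sqrt3}2rv$. The second part of (4.3) gives $a_\pm\in S(K)$. The first part gives $S(K)\subseteq[a_+,q]\cup[a_-,q]$, since every other point of $K$ can move within $K$ in the direction $v$. Finally, for $x=(1-t)a_\pm+tq$,

$$(x-p\mid x-a_\mp)=r^2\left(t^2-\tfrac34t+\tfrac12\right)\ge\tfrac{23}{64}r^2.\qquad\square$$

In [7, Theorem 4.1], the upper level is the problem (BVOP) of finding a Pareto minimum of $\varphi:K\to Y$ over $S(K)$. This is (BVEP) in the strong case with $\Phi(x,y)=\varphi(y)-\varphi(x)$. For strictly monotone operators, even this smaller class of upper levels forces the same dichotomy.

**Theorem 4.3.** *Let $\operatorname{int}C\ne\emptyset$, and let $T$ be continuous and strictly $C$-monotone. In the strong case, the following are equivalent:*

(a) *(BVOP) has a solution for every feasible set and every $C$-convex $\varphi$ that is $C$-lower semicontinuous for the weak topology.*

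(b) *For every segment $K\subseteq\Omega$, every $\ell\in X^*$ attains its minimum on $S(K)$.*

(c) *$T$ is pseudomonotone or trivial.*

*Proof.* Theorem 4.1 gives (c) ⇒ (a), and the choice $\varphi=\ell(\cdot)e$ gives (a) ⇒ (b). Assume (b), and put

$$N=\{(x,v)\in\Omega\times(X\setminus\{0\})\mid\langle T(x),v\rangle\notin C\cup(-C)\}.$$

We first show that membership in $N$ is unchanged when $x$ moves along $v$. Suppose otherwise, and let $g(t)=\langle T(x+tv),v\rangle$. After reversing $v$ if necessary, there are $t_1<t_2$ with $g(t_1)\notin C\cup(-C)$ and $g(t_2)\in C\cup(-C)$.

Since $g$ is increasing, $g(t)\notin-C$ for $t\ge t_1$. Let $t_0>t_1$ be the first parameter with $g(t_0)\in C$. On the segment with parameters $[t_1,t_0]$, the solutions have exactly the parameters $[t_1,t_0)$. A functional with $\ell(v)<0$ then contradicts (b).

If $\dim X=1$, it follows that $N$ is empty or contains every pair. Otherwise, let $V$ be a finite-dimensional subspace meeting $\Omega$, with $\dim V\ge2$. The trace of $N$ on the connected set $(\Omega\cap V)\times(V\setminus\{0\})$ is open by continuity.

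Its complement is open too. Indeed, if $\langle T(x),v\rangle\in C$, then $\langle T(x+tv),v\rangle\in\operatorname{int}C$ for some $t>0$. This relation persists for nearby pairs, which therefore lie outside $N$ by the invariance just proved. The case of $-C$ is symmetric.

Any two pairs lie over a common subspace $V$, so again $N$ is empty or contains every pair. In the first case (4.1) holds, and in the second $T$ is trivial. $\square$

**Example 4.1.** Let $\Omega=X=Y=\mathbb R^2$, $C=\mathbb R^2_+$, and let each $T(x)$ be the identity. This operator is $C$-monotone, but neither pseudomonotone nor trivial. On a segment, its strong solution set is an endpoint or the whole segment. Thus strictness cannot be omitted from Theorem 4.3, and triangles cannot be replaced by segments in Theorem 3.1.

## 5. VECTOR OPTIMIZATION AT THE LOWER LEVEL

We now consider the strong case with $\Omega=X$. Let $F:X\to Y$ be continuous and $C$-convex, and put $\psi(x,y)=F(y)-F(x)$. Then (A1)–(A3) hold, and $S(K)$ is the efficient set of $F$ on $K$. By Theorem 3.1, admissibility means that all these efficient sets are closed and convex.

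We need a lemma on convex functions in the plane. The standard facts of convex analysis used below can be found in [13].

**Lemma 5.1.** *Let $L\subsetneq\mathbb R^2$ be nonempty, closed and convex, and let $h:\mathbb R^2\to\mathbb R$ be convex. Suppose that every boundary point of $L$ lies in the closure of*

$$\{x\in\mathbb R^2\mid h'(x;z-x)\le0\text{ for all }z\in L\}.$$

*Then $h$ is constant on each connected component of $\operatorname{bd}L$.*

*Proof.* Let $x\in\operatorname{bd}L$. Take points $x_k\to x$ from the displayed set, and subgradients $p_k\in\partial h(x_k)$. Then $(p_k\mid z-x_k)\le0$ for all $z\in L$. The sequence $(p_k)$ is bounded, and any cluster point belongs to $\partial h(x)$ and is normal to $L$ at $x$.

Two points in the same component of $\operatorname{bd}L$ are joined by a Lipschitz curve $\gamma$ in $\operatorname{bd}L$. For almost every $t$, both $\gamma$ and $h\circ\gamma$ are differentiable at $t$. Let $p$ be a normal subgradient at $\gamma(t)$. Then $(p\mid\gamma(\cdot))$ has a maximum at $t$, while $h\circ\gamma-(p\mid\gamma(\cdot))$ has a minimum there. Hence $(h\circ\gamma)'(t)=0$, and the Lipschitz function $h\circ\gamma$ is constant. $\square$

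**Theorem 5.1.** *Let $F:X\to Y$ be continuous and $C$-convex. In the strong case, $F$ is admissible if and only if at least one of the following holds:*

(i) *Any two values of $F$ are comparable for $\le_C$.*

(ii) *No two distinct values of $F$ are comparable for $\le_C$.*

(iii) *$F=G\circ\ell$, where $\ell\in X^*\setminus\{0\}$ and $G:\mathbb R\to Y$ is a continuous $C$-convex map whose efficient set in $\mathbb R$ is closed.*

*If $\dim Y<\infty$, the closedness requirement in (iii) is automatic.*

*Proof.* **Step 1.** We prove sufficiency. In case (i), $S(K)=S_f(K)$, and in case (ii), $S(K)=K$. In case (iii), $Z$ is closed. For $x\notin Z$, the set $D(x)$ contains an open half-space bounded by $\ker\ell$. The convex set $\{v\mid d(x;v)<0\}$ contains $D(x)$ and misses $\ker\ell$, so both sets equal this half-space. Theorem 3.1 applies in all three cases.

In Steps 2 and 3, $F$ is admissible. If $\dim X\le1$, the conclusion follows from the closedness of $Z$, so assume $\dim X\ge2$.

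**Step 2.** We show that, on every affine plane $E$, the map $F$ satisfies (i) or (ii), or is constant on some line.

The restriction $F|_E$ inherits condition (c) of Theorem 3.1. Its efficient set $Z_E$ is therefore closed and convex. If $Z_E=E$, then (ii) holds on $E$. Assume that $Z_E\ne E$ and that $F$ is constant on no line of $E$.

Call $L\subsetneq E$ *suitable* if it satisfies the hypotheses of Lemma 5.1 for all $h=c^*\circ F|_E$ with $c^*\in C^\sharp$. By (2.1), $F$ is then constant on each component of $\operatorname{bd}L$. So $L$ contains no line, for otherwise its boundary would contain one. A closed convex subset of the plane containing no line has connected boundary and is the convex hull of that boundary. Consequently, for every suitable $L$,

$$F\text{ has a constant value }F_L\text{ on }\operatorname{bd}L,\qquad F\le_C F_L\text{ on }L. \tag{5.1}$$

Suppose first that $Z_E\neq\emptyset$. By (3.1), for each $h$ as above,

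$$h'(x;z-x)\le0\quad\text{for all }x\in E\setminus Z_E,\ z\in Z_E. \tag{5.2}$$

Thus $Z_E$ is suitable. Its boundary points are efficient, so (5.1) shows that $F$ has a constant value $F_0$ on all of $Z_E$. By (5.2), every $h$ is nonincreasing along a segment directed towards a point of $Z_E$, until the segment reaches $Z_E$. Hence (2.1) gives $F_0\le_C F$ on $E$.

Now, whether or not $Z_E$ is empty, fix $c_0^*\in C^\sharp$ and put $h_0=c_0^*\circ F|_E$. By what we have just proved, $Z_E$ is exactly the set of minimizers of $h_0$. To obtain (i) on $E$, it suffices to show that

$$h_0(b)\le h_0(a)\ \Longrightarrow\ F(b)\le_C F(a).$$

If $a\in Z_E$, then $b\in Z_E$ and $F(a)=F(b)$. If $a\notin Z_E$, put

$$L=\{z\in E\mid h_0(z)\le h_0(a)\}.$$

This is a proper subset of $E$, and it is the closure of $\{h_0<h_0(a)\}$. Its boundary is $\{h_0=h_0(a)\}$, which misses $Z_E$.

Let $x\in\operatorname{bd}L$ and $h_0(z)<h_0(a)$. By condition (d) for $F|_E$ and $c_0^*$, the direction $z-x$ is improving. Hence $h'(x;z-x)<0$ for every $h$. By continuity, $h'(x;z-x)\le0$ for all $z\in L$. Thus $L$ is suitable, and (5.1) gives $F(b)\le_C F(a)$.

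**Step 3.** Suppose that neither (i) nor (ii) holds on $X$. We prove (iii).

Define the closed linear subspace

$$W=\{k\in X\mid F(y+tk)=F(y)\text{ for all }y\in X,\ t\in\mathbb R\}.$$

A finite convex function that is constant on a line is constant on every parallel line. By (2.1), the direction of any line on which $F$ is constant therefore belongs to $W$.

Choose $a,b$ with incomparable values, a point $x\notin Z$, and an affine plane $E$ containing $a,b,x$. Then (i) fails on $E$.

Suppose that (ii) holds on $E$. Then $x\in S(E)\setminus Z$, so by (3.1), $x$ minimizes every $c^*\circ F$, $c^*\in C^\sharp$, on $E$. Thus $F(x)\le_CF(a)$ and $F(x)\le_CF(b)$. Property (ii) forces $F(a)=F(x)=F(b)$, a contradiction.

By Step 2, some nonzero direction of $E$ belongs to $W$. Let $\Lambda\subseteq E$ be a line transversal to it, with direction $w$. Then $F(\Lambda)=F(E)$, so both (i) and (ii) fail on $\Lambda$. In particular, $w\notin W$.

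For any $u\notin\mathbb Rw$, both properties also fail on the plane $\Lambda+\mathbb Ru$. By Step 2, $W$ contains a nonzero vector of $\operatorname{span}\{u,w\}$, whence $u\in W+\mathbb Rw$. So $W$ is a closed hyperplane. Write $W=\ker\ell$ with $\ell(w)=1$, and put $G(t)=F(tw)$. Then $F=G\circ\ell$, and the efficient set of $G$ is closed because $Z$ is closed.

**Step 4.** Let $\dim Y<\infty$, and let $G:\mathbb R\to Y$ be continuous and $C$-convex. We show that its nonefficient points form an open set.

Suppose that $G(t)-G(s)\in C\setminus\{0\}$, say with $s>t$. By Lemma 2.3 (ii), every $t'<t$ is nonefficient. For $r\in(t,s]$, put

$$q(r)=\frac{G(t)-G(r)}{r-t}.$$

By $C$-convexity, $q(r)$ increases for $\le_C$ as $r$ decreases, so $q(r)\in C\setminus\{0\}$. The face of $C$ containing $q(r)$ in its relative interior therefore grows as $r$ decreases. By finite dimensionality, it equals a fixed nonzero face $\Gamma$ for all $r$ in some interval $(t,r_0]$.

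Thus $G([t,r_0])\subseteq G(t)+\operatorname{span}\Gamma$ and $G(t)-G(r_0)\in\operatorname{ri}\Gamma$. By continuity,

$$G(t')-G(r_0)\in\operatorname{ri}\Gamma\subseteq C\setminus\{0\}$$

for all $t'\ge t$ close to $t$. These points are nonefficient as well. $\square$

We close by showing that none of the three classes can be omitted.

**Example 5.1.** On $X=\mathbb R^2$, with the componentwise order, consider

$$F_1(x)=(\|x\|,\|x\|^2),\qquad F_2(x)=(e^{x_1},e^{x_2},e^{-x_1-x_2}),\qquad F_3(x)=(x_1^2,(x_1-1)^2).$$

Among the conditions of Theorem 5.1, $F_1$ satisfies only (i), $F_2$ only (ii), and $F_3$ only (iii). For $F_2$, note that the product of the components is $1$. The maps $F_2$ and $F_3$ are admissible although they violate (1.1).

The classification does not extend to general monotone bifunctions. The admissible bifunction of Example 3.1 violates (1.1), and its set $Z$ is a quadrant. This set is neither the whole plane nor a union of parallel lines.
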